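# A Square-Root Law for Learning Parameterized Policies and Dynamics of Markov Decision Processes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how the number of records needed to learn the long-run behavior of a Markov Decision Process (MDP) in polynomial time depends on the condition number $\kappa$ of its Markov chain. The policy and the dynamics are of Boltzmann type with $d$ unknown parameters, and the data are $m$ independent stationary transitions. Logistic regression can require order $\kappa$ records. We give a polynomial-time algorithm whose regret, for all bounded rewards simultaneously, is of order $m^{-1/2}+\min\{\kappa,\sqrt{\kappa/\sigma}\}/m$, up to a polynomial in $d$ and $\log m$. Here $\sigma\ge0$ is the least eigenvalue of the Fisher information. For well-conditioned features, about $\sqrt\kappa$ records therefore suffice, whatever the number of states. Assuming that learning parity with noise is hard, we prove that no polynomial-time algorithm can improve the exponents in the sample size $\min\{\kappa,\sqrt{\kappa/\sigma}\}$, even when the dynamics are known.**

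## I. Introduction

A chronic disease evolves over years, while an entry in an Electronic Health Record (EHR) documents one step: a state, a prescription, and the next state. Zhu, Xu and Paschalidis [1] proposed fitting Boltzmann models of the prescription policy and of the disease dynamics to such entries. They showed that a one-step Kullback-Leibler (KL) error $\varepsilon$ changes every bounded average reward by $O(\kappa\sqrt\varepsilon)$, where $\kappa$ is a condition number of the fitted chain. Roughly, $\kappa$ is the time the chain takes to forget its state, so it is large for slowly progressing diseases. Even with $\varepsilon$ of order $1/m$, the bound calls for $\kappa^2$ records.

Regression ignores how often each state occurs, although these frequencies are very informative about a slow chain. An exhaustive search over the parameters can use them, but takes time exponential in the number of features. This paper asks how much of that information can be extracted in polynomial time.

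### A. Related work

The bound in [1] extends one of Hanawal et al. [2] for known dynamics. Path-space information inequalities [3] and variance-sensitive analyses of behavior cloning [4] give bounds of the type $\sqrt{\kappa\varepsilon}$. These call for order $\kappa$ records, and Sec. V shows that regression cannot do better.

Matching occupancy measures helps when the rewards lie in a small known class [5] or the state space is small [6]. Selecting among candidate distributions [7], as done for imitation learning in [8], needs neither restriction but enumerates the candidates. Using stationarity as a source of moment conditions is due to Hansen and Scheinkman [9]. Equilibrium data are used to estimate transition probabilities in [10], [11]. We know of no earlier polynomial-time guarantee for the model of [1] that covers all rewards, is free of the number of states, and is nontrivial for $m\ll\kappa$.

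Kearns et al. [12] embedded noisy parities in probabilistic automata, and Rohatgi et al. [13] proved a cryptographic barrier for misspecified imitation learning. In our lower bound, the model is correctly specified, the state is fully observed, and the parameters are easy to estimate at the usual rate.

### B. Contributions

Let $\kappa$ now refer to the true chain. Theorem 5 gives a polynomial-time algorithm with regret

$$\mathrm{poly}(d,\log m)\left(\frac1{\sqrt m}+\frac{\min\{\kappa,\sqrt{\kappa/\sigma}\}}{m}\right).$$

The algorithm needs to know neither $\kappa$ nor $\sigma$. It repeatedly solves a convex saddle-point problem. The solution either supplies a distribution that is nearly stationary for all remaining parameter values, or identifies the stationarity equations that should be measured next. Corollary 6 treats sparse models, with logarithmic dependence on the number of features.

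Theorem 7 gives a matching lower bound under a standard cryptographic assumption. For well-conditioned features and accuracy $\varepsilon$, the polynomial-time sample complexity is thus $1/\varepsilon^2+\sqrt\kappa/\varepsilon$, up to a fixed polynomial in $d$ and logarithms. Regression can require $\kappa/\varepsilon^2$.

Sec. II fixes notation and Sec. III describes the algorithm. Sec. IV proves both bounds, Sec. V analyzes a disease model, and Sec. VI concludes.

## II. Notation and Preliminaries

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Functions on states are treated as column vectors.

The MDP has finite state and action sets $\mathscr X$ and $\mathscr A$. A *transition* is a triple $e=(x,a,y)$ with $y$ in a known neighborhood $\mathscr N_x$. We assume that the neighborhood graph is strongly connected. As in [1],

$$\mathbf P_\xi(y|x,a)=\frac{\exp\{\xi'\psi(x,a,y)\}}{\sum_{z\in\mathscr N_x}\exp\{\xi'\psi(x,a,z)\}},\qquad \mu_\theta(a|x)=\frac{\exp\{\theta'\phi(x,a)\}}{\sum_{b\in\mathscr A}\exp\{\theta'\phi(x,b)\}}, \tag{1}$$

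where the features have entries in $[0,1]$. Let $\vartheta\in\mathbb R^d$ collect the unknown coordinates of $(\xi,\theta)$, and put $p_\vartheta(e)=\mu_\theta(a|x)\mathbf P_\xi(y|x,a)$.

A *model* is any positive function $p$ on transitions with $\sum_{a,y}p(x,a,y)=1$ for each $x$. It specifies a policy and dynamics. We write $\mathbf M_p$ for its transition matrix, $\mathbf A_p=\mathbf I-\mathbf M_p$, and $\pi_p$ for its stationary distribution. Its *flow* is $J(e)=\pi_p(x)p(e)$. Flows are exactly the positive distributions on transitions whose $x$- and $y$-marginals agree, and a flow determines its model. The $(x,a)$-marginal is $\eta_p$, and the average of a reward $R$ is $\overline R(p)=\sum_{x,a}\eta_p(x,a)R(x,a)$. We put $\Delta f(e)=f(y)-f(x)$.

A star marks the true model. The condition number is

$$\kappa=\max\Big\{1,\ \tfrac12\max_{i,j}\sum_k|(\mathbf A_*^\#)_{ik}-(\mathbf A_*^\#)_{jk}|\Big\},$$

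where $\#$ denotes the group inverse. Apart from the truncation at 1, this is the ergodic coefficient used in [1]. For every $R:\mathscr X\to[-1,1]$, adding a constant to $\mathbf A_*^\#R$ gives a function $f$ with

$$\mathbf A_*f=R-\pi_*'R,\qquad\|f\|_\infty\le\kappa. \tag{2}$$

Let $\mathbf g_\vartheta=\nabla\ln p_\vartheta\in[-1,1]^d$ and $\mathbf H_\vartheta=-\nabla^2\ln p_\vartheta$. The matrix $\mathbf H_\vartheta(e)$ is block diagonal, and its blocks are covariance matrices of the features. It follows that

$$\|\vartheta_1-\vartheta_2\|_1\le b\ \Longrightarrow\ p_{\vartheta_1}\le\mathrm e^bp_{\vartheta_2}\ \text{ and }\ \mathbf H_{\vartheta_1}\preceq\mathrm e^b\mathbf H_{\vartheta_2}. \tag{3}$$

Under $p_\vartheta$, the matrices $\mathbf g_\vartheta\mathbf g_\vartheta'$ and $\mathbf H_\vartheta$ have the same conditional mean given $x$. The Fisher information is $\mathbf F=\mathbb E_{J_*}\mathbf H_*$. Its least eigenvalue is $\sigma\in[0,1/4]$.

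## III. Problem Formulation

The learner receives the feature tables and $m$ independent transitions drawn from $J_*$. It knows a point $\vartheta_{\rm ref}$ and a radius $B$ with $\|\vartheta_*-\vartheta_{\rm ref}\|_1\le B$. It returns a model $\hat p$, which need not have the form (1). The regret is

$$\mathrm{Reg}(\hat p)=\sup_{|R|\le1}|\overline R(p_*)-\overline R(\hat p)|=\|\eta_*-\eta_{\hat p}\|_1 .$$

Running time is measured against the size of the tables and of the sample.

Fix a failure probability $\delta\in(0,1)$ and let $L=\ln(8dm/\delta)$. The constants $C_0,C_1,\dots$ depend only on $B$ and are chosen sufficiently large, in that order. The symbol $\lesssim$ hides a factor depending only on $B$.

We begin with regression. Let $\mathcal L$ be the average of $-\ln p_\vartheta$ over the first half of the sample. Let $\vartheta_0$ minimize $\mathcal L$ over the given $\ell_1$-ball, to within $\lambda=C_0dL/m$. A subscript $0$ refers to $\vartheta_0$. Define

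$$\mathbf S=\sqrt{C_1\lambda}\,\big(\nabla^2\mathcal L(\vartheta_0)+\lambda\mathbf I\big)^{-1/2},\qquad \ell(e)=\|\mathbf S\mathbf g_0(e)\|^2+\mathrm{tr}\big(\mathbf S\mathbf H_0(e)\mathbf S\big).$$

The number $\ell(e)$ measures the remaining uncertainty about $e$. Let $\mathscr J$ be the set of flows $J$ whose models $p$ satisfy

$$\Big|\ln\frac{p(e)}{p_0(e)}\Big|\le\min\{2B,C_2\sqrt{\ell(e)}\}\ \text{ for all }e,\qquad\mathbb E_J\ell\le\bar\ell:=C_2d\lambda. \tag{4}$$

After multiplication by the $x$-marginal of $J$, these constraints are linear in $J$. By strong connectivity they force positivity, so $\mathscr J$ is a compact polytope. If the dynamics $\mathbf P$ are known, we add the linear constraints $J(x,a,y)=\mathbf P(y|x,a)\sum_zJ(x,a,z)$. The output is then a policy, and the regret measures its performance in the true MDP.

Stationarity says that $\pi_*'\mathbf A_*f=0$ for every $f$. To linearize these equations in the parameter, put $D=d+1$ and

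$$\mathbf b_f(x)=\sum_{a,y}p_0(e)\,\Delta f(e)\binom{1}{\mathbf S\mathbf g_0(e)}\in\mathbb R^D .$$

We measure the size of a test function by the quadratic form

$$Q_J(f)=\mathbb E_J\big[(\mathbf A_0f)(x)^2+\ell(e)\Delta f(e)^2\big]+m^{-8}\|f\|^2/|\mathscr X| .$$

---

**Algorithm 1** Learning with adaptively chosen stationarity equations.

**Initialization:** Compute $\vartheta_0$, $\mathbf S$ and $\mathscr J$. Split the second half of the sample into $t_{\max}=\lfloor D\log_2(2m^2)\rfloor+1$ batches of equal size $m_b$, discarding any remainder. Set $\gamma=C_3DL/m_b$ and $\boldsymbol\Sigma=\mathbf I_D$.

**for** $t=1,\dots,t_{\max}$ **do**

1. Let $\mathbf u_1,\dots,\mathbf u_D$ be the columns of $\boldsymbol\Sigma^{-1/2}$. Find $\hat J$ and $f_1,\dots,f_D$ with duality gap at most $\gamma$ for
$$\min_{J\in\mathscr J}\ \max_{f_1,\dots,f_D}\ \Psi(J,f_1,\dots,f_D),\qquad \Psi=\sum_{i=1}^D\big[2\mathbf u_i'\mathbb E_J\mathbf b_{f_i}-Q_J(f_i)\big].$$
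2. If $\max\Psi(\hat J,\cdot)\le2\gamma$, **return** the model $\hat p$ of $\hat J$.
3. From batch $t$, form the geometric median-of-means estimate $\hat{\mathbf Y}$ of the matrix $\mathbf Y=\mathbb E_{J_*}[\mathbf b_{f_1},\dots,\mathbf b_{f_D}]$.
4. Set $\hat s=\mathrm{tr}(\boldsymbol\Sigma^{-1/2}\hat{\mathbf Y})$ and replace $\boldsymbol\Sigma$ by $\boldsymbol\Sigma+D\hat{\mathbf Y}\hat{\mathbf Y}'/\hat s^2$.

**end for**

If a step is undefined or the loop ends, return $p_0$.

---

The function $\Psi$ is affine in $J$ and strongly concave in the $f_i$. Its coefficients and maximizers are polynomially bounded, and $\gamma\ge1/m$. Standard convex optimization therefore implements the algorithm in polynomial time.

## IV. Main Results

We first show that the output nearly satisfies every stationarity equation of the true chain. We then convert this into a regret bound, and finally prove the lower bound.

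Theorem 5 is trivial unless $\kappa\le m^2$ and $m$ exceeds a large multiple of $d^6L^6$. We assume both until that theorem is proved. We use three published concentration results.

*Lemma 1 ([14], [15], [16]):* Consider $n$ independent, identically distributed observations, and let $C$ be a large absolute constant.

(a) For $d\times d$ matrices with $\mathbf 0\preceq\mathbf Z\preceq b\mathbf I$ and mean $\mathbf I$, the sample mean has spectrum in $[1/2,3/2]$ with probability at least $1-2d\,\mathrm e^{-n/(12b)}$.

(b) For centered vectors with $\|\mathbf z\|\le b$ and $\mathbb E\|\mathbf z\|^2\le V$, the sample mean has norm at most $C(\sqrt{VL/n}+bL/n)$ with probability at least $1-2\mathrm e^{-L}$.

(c) For vectors with $\mathbb E\|\mathbf z\|^2\le V$ and $n\ge CL$, the geometric median of means is within $C\sqrt{VL/n}$ of the mean with probability at least $1-\mathrm e^{-L}$.

*Lemma 2:* Let $\mathbf v=\vartheta_*-\vartheta_0$ and $\mathbf w=(1,\mathbf S^{-1}\mathbf v)$. With probability at least $1-\delta/2$, we have $\|\mathbf w\|^2\le2$, $J_*\in\mathscr J$, and $\max_e\ell(e)\lesssim d\lambda/(\sigma+\lambda)$. On the same event, for all $J\in\mathscr J$ and all $f$,

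$$\mathbb E_J\|\mathbf b_f\|^2\lesssim Q_J(f), \tag{5}$$

$$\big|\mathbb E_J[\mathbf w'\mathbf b_f+\mathbf A_*f]\big|\lesssim\sqrt{\bar\ell\,Q_J(f)}, \tag{6}$$

$$Q_J(f)\lesssim\mathbb E_J\big[(\mathbf A_*f)^2+\ell\,(\Delta f)^2\big]+m^{-8}\|f\|_\infty^2. \tag{7}$$

*Proof:* Put $\mathbf F_\lambda=\mathbf F+\lambda\mathbf I$. Apply Lemma 1(a) to $\mathbf F_\lambda^{-1/2}(\mathbf H_*+\lambda\mathbf I)\mathbf F_\lambda^{-1/2}$, with $b=1+d/\lambda$. Together with (3), it shows that $\nabla^2\mathcal L+\lambda\mathbf I$ is within constant factors of $\mathbf F_\lambda$ throughout the ball. Lemma 1(b), with $V=d$ and $b=\sqrt{d/\lambda}$, gives $\|\mathbf F_\lambda^{-1/2}\nabla\mathcal L(\vartheta_*)\|\lesssim\sqrt\lambda$. Each statement fails with probability at most $\delta/4$.

Expand $\mathcal L(\vartheta_0)\le\mathcal L(\vartheta_*)+\lambda$ around $\vartheta_*$. Since $\|\mathbf v\|\le2B$,

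$$\mathbf v'\mathbf F_\lambda\mathbf v\lesssim\sqrt{\lambda\,\mathbf v'\mathbf F_\lambda\mathbf v}+\lambda .$$

Thus $\mathbf v'\mathbf F_\lambda\mathbf v\lesssim\lambda$, and $\|\mathbf S^{-1}\mathbf v\|\le1$ for large $C_1$.

By (3) and the equality of conditional means noted after it, $\mathbb E_{J_*}[\mathbf g_0\mathbf g_0'+\mathbf H_0]$ is at most a constant times $\mathbf F$. Hence $\mathbb E_{J_*}\ell\lesssim\lambda\,\mathrm{tr}(\mathbf F_\lambda^{-1}\mathbf F)\le d\lambda$. The bound on $\max\ell$ follows from $\mathrm{tr}(\mathbf g_0\mathbf g_0'+\mathbf H_0)\le2d$.

Next, $|\mathbf v'\mathbf g_0|\le\sqrt\ell$, and Taylor's theorem gives $|\ln(p_*/p_0)-\mathbf v'\mathbf g_0|\lesssim\mathbf v'\mathbf H_0\mathbf v\le\ell$. Since also $|\ln(p_*/p_0)|\le2B$, we obtain

$$|\ln(p_*/p_0)|+|p_*/p_0-1|\lesssim\sqrt\ell,\qquad|p_*/p_0-1-\mathbf v'\mathbf g_0|\lesssim\ell. \tag{8}$$

In particular, $J_*\in\mathscr J$ for large $C_2$.

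Every model allowed by (4) is within constant factors of $p_0$, so Jensen's inequality gives (5). For (6), observe that

$$\mathbf w'\mathbf b_f(x)+(\mathbf A_*f)(x)=\sum_{a,y}p_0\,(1+\mathbf v'\mathbf g_0-p_*/p_0)\,\Delta f .$$

By (8), the absolute value of its expectation is at most a constant times $\mathbb E_J[\ell|\Delta f|]\le\sqrt{\bar\ell Q_J(f)}$. Finally, (8) gives $((\mathbf A_0-\mathbf A_*)f)(x)^2\lesssim\sum_{a,y}p_0\ell(\Delta f)^2$, which proves (7). ∎

Write $\hat\pi=\pi_{\hat p}$ and $\varepsilon_0=\sqrt{d^4L^3/m}$. The next lemma controls all test functions, although the algorithm measures only a few. It counts rounds by a determinant-doubling argument familiar from linear bandits [17].

*Lemma 3:* With probability at least $1-\delta$, the event of Lemma 2 holds, Algorithm 1 returns in step 2, and for all $f$,

$$|\hat\pi'\mathbf A_*f|\lesssim\varepsilon_0\Big(\mathbb E_{\hat J}\big[(\mathbf A_*f)^2+\ell\,(\Delta f)^2\big]+m^{-8}\|f\|_\infty^2\Big)^{1/2}. \tag{9}$$

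*Proof:* Condition on a first half-sample for which Lemma 2 holds. Consider a round that does not return. The bound on the duality gap implies $\Psi(J,f_1,\dots,f_D)\ge\gamma$ for every $J\in\mathscr J$, and in particular for $J_*$. With $s=\mathrm{tr}(\boldsymbol\Sigma^{-1/2}\mathbf Y)$ and $V=\sum_iQ_{J_*}(f_i)$, this reads

$$2s\ge V+\gamma. \tag{10}$$

The current batch is independent of the $f_i$. By (5) and Lemma 1(c),

$$\|\mathbf Y\|^2\lesssim V,\qquad\|\hat{\mathbf Y}-\mathbf Y\|^2\lesssim VL/m_b .$$

The probability that this fails in some round is at most $t_{\max}\mathrm e^{-L}\le\delta/2$. Since $\boldsymbol\Sigma\succeq\mathbf I$, (10) gives

$$(\hat s-s)^2\le D\|\hat{\mathbf Y}-\mathbf Y\|^2\lesssim V\gamma/C_3\le s^2/C_3 .$$

The hidden constant does not involve $C_3$, so $\hat s\ge s/2$ when $C_3$ is large.

Let $\mathbf G=D\hat{\mathbf Y}\hat{\mathbf Y}'/\hat s^2$ be the update. It has three properties.

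First, the Cauchy-Schwarz inequality gives $\mathrm{tr}(\boldsymbol\Sigma^{-1}\mathbf G)=D\|\boldsymbol\Sigma^{-1/2}\hat{\mathbf Y}\|^2/\hat s^2\ge1$. The update therefore at least doubles $\det\boldsymbol\Sigma$.

Second, $\mathrm{tr}\,\mathbf G\lesssim DV/s^2\le D/\gamma$, so $\mathrm{tr}\,\mathbf G\le m$ for large $C_3$.

Third, $\pi_*'\mathbf A_*f_i=0$, so (6) gives $\|\mathbf Y'\mathbf w\|^2\lesssim\bar\ell V$. Hence

$$\mathbf w'\mathbf G\mathbf w\lesssim DV(\bar\ell+L/m_b)/s^2\le D(\bar\ell+L/m_b)/\gamma. \tag{11}$$

After $t\le t_{\max}\le m$ updates, the first two properties give $2^t\le\det\boldsymbol\Sigma\le(1+tm)^D\le(2m^2)^D$. This is false for $t=t_{\max}$, so the algorithm returns in step 2. At that point,

$$\sum_i\sup_{f\ne0}\frac{(\mathbf u_i'\mathbb E_{\hat J}\mathbf b_f)^2}{Q_{\hat J}(f)}=\max\Psi(\hat J,\cdot)\le2\gamma .$$

Thus $\|\boldsymbol\Sigma^{-1/2}\mathbb E_{\hat J}\mathbf b_f\|^2\le2\gamma Q_{\hat J}(f)$ for every $f$. Summing (11) over the rounds, we get

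$$(\mathbf w'\mathbb E_{\hat J}\mathbf b_f)^2\le2\gamma\,\mathbf w'\boldsymbol\Sigma\mathbf w\,Q_{\hat J}(f)\lesssim\big[\gamma+t_{\max}D(\bar\ell+L/m_b)\big]Q_{\hat J}(f).$$

We have $t_{\max}\lesssim dL$, $\bar\ell\lesssim d^2L/m$ and $L/m_b\lesssim dL^2/m$. The bracket is therefore at most a constant times $\varepsilon_0^2$. Now (6) and (7) give (9). ∎

The increments $\Delta f$ of the solution of (2) can be as large as $\kappa$. To obtain a square root, we pass to blocks of steps over which the true and learned chains remain comparable.

*Definition 1:* For $T\ge1$, let $\mathbf K=(\mathbf I+T\mathbf A_*)^{-1}$. This is the transition matrix of the true chain run for $\zeta$ steps, where $\Pr(\zeta=t)=(1-\rho)\rho^t$ for $t\ge0$ and $\rho=T/(1+T)$. For a function $\varphi$, put

$$\Gamma_\varphi(x)=\sum_y\mathbf K(x,y)\big(\varphi(y)-\varphi(x)\big)^2 .$$

*Lemma 4:* Suppose that (9) holds, that $\ell\le h^2$ and $|\ln(\hat p/p_*)|\le h$ everywhere, and that $T=(2hL)^{-2}$ lies in $[1,m]$. Then, for all $\varphi$,

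$$|\hat\pi'(\mathbf I-\mathbf K)\varphi|\lesssim\varepsilon_0\big(\hat\pi'\Gamma_\varphi+m^{-6}\|\varphi\|_\infty^2\big)^{1/2}. \tag{12}$$

*Proof:* Let $V(x)$ be the variance of $\mathbf K\varphi$ under $\mathbf M_*(x,\cdot)$. Let $W(x)$ be the variance of $\varphi$ under $\mathbf K(x,\cdot)$. Conditioning on $\zeta\ge1$ and on the first step gives $W\ge\rho(\mathbf M_*W+V)$. Iterating this inequality yields

$$T\mathbf KV\le W\le\Gamma_\varphi. \tag{13}$$

Start a path from $\hat\pi$ and run it for $\zeta$ steps. Let $\Lambda$ be its likelihood ratio under $\hat p$ relative to $p_*$. Under $p_*$, each term of $\ln\Lambda$ lies in $[-h,h]$ and has nonpositive conditional mean. Since $L^2h^2/2=1/(8T)$, Hoeffding's lemma gives

$$\mathbb E_*\Lambda^L\le\mathbb E\,\mathrm e^{\zeta/(8T)}=\big(1-T(\mathrm e^{1/(8T)}-1)\big)^{-1}\le2 .$$

The distribution $\hat\pi$ is stationary for $\hat p$. Hölder's inequality and $m^{8/L}\le\mathrm e^8$ therefore imply

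$$\hat\pi'V=\mathbb E_*[\Lambda V(x_\zeta)]\le2(\hat\pi'\mathbf KV)^{1-1/L}\|V\|_\infty^{1/L}\lesssim\hat\pi'\mathbf KV+m^{-8}\|\varphi\|_\infty^2. \tag{14}$$

Apply (9) to $f=T\mathbf K\varphi$. Here $\mathbf A_*f=(\mathbf I-\mathbf K)\varphi$, whose square is at most $\Gamma_\varphi$, and $\|f\|_\infty\le m\|\varphi\|_\infty$. Since $\hat p\le\mathrm e^hp_*$ and $h^2\le h^2T\le1$,

$$\mathbb E_{\hat J}[\ell(\Delta f)^2]\lesssim h^2\,\hat\pi'\big(T^2V+(\mathbf A_*f)^2\big)\le T\hat\pi'V+\hat\pi'\Gamma_\varphi .$$

By (13) and (14), this is at most a constant times $\hat\pi'\Gamma_\varphi+m^{-7}\|\varphi\|_\infty^2$, which proves (12). ∎

We can now prove the upper bound.

*Theorem 5:* For every MDP of the form (1), with probability at least $1-\delta$, Algorithm 1 returns a model with

$$\mathrm{Reg}(\hat p)\le C_B\,d^3L^3\left(\frac1{\sqrt m}+\frac{\min\{\kappa,\sqrt{\kappa/\sigma}\}}m\right).$$

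The constant $C_B$ depends only on $B$. If $\sigma=0$, the minimum equals $\kappa$.

*Proof:* Work on the event of Lemma 3. Both $\hat p$ and $p_*$ satisfy (4), so

$$\sum_e\hat\pi(x)|\hat p(e)-p_*(e)|\lesssim\mathbb E_{\hat J}\sqrt\ell\le\sqrt{\bar\ell}\lesssim\varepsilon_0 .$$

It remains to bound $\|\hat\pi-\pi_*\|_1$. Fix $R:\mathscr X\to[-1,1]$, put $R_c=R-\pi_*'R$, and take $f$ from (2). We must bound $|\hat\pi'R_c|$.

Applying (9) to $f$ gives

$$|\hat\pi'R_c|\lesssim\varepsilon_0\big(1+\kappa\sqrt{\bar\ell}\big)\lesssim\varepsilon_0+d^3L^2\kappa/m. \tag{15}$$

This proves the bound with $\kappa$ in place of the minimum.

Now suppose $\sigma>0$. Put $h^2=C_4d\lambda/\sigma$ and $T=(2hL)^{-2}$. By Lemma 2 and (4), we have $\ell\le h^2$ and $|\ln(\hat p/p_*)|\le h$. Also $T\le m$.

If $T<1$, then $m\sigma\lesssim d^2L^3$. Since $|\hat\pi'R_c|\le2$, the last term in (15) may be replaced by its square root. That square root is at most a constant times $(dL)^{5/2}\sqrt{\kappa/\sigma}/m$, as required.

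If $T\ge1$, let $\varphi=R_c+f/T=(\mathbf I+T\mathbf A_*)f/T$. Then

$$(\mathbf I-\mathbf K)\varphi=R_c,\qquad\|\varphi\|_\infty\le\kappa_T:=2+\kappa/T\le3m^2 .$$

Put $\mathcal V=\hat\pi'\Gamma_\varphi$. Lemma 4 gives $|\hat\pi'R_c|\lesssim\varepsilon_0\sqrt{\mathcal V+1}$. To bound $\mathcal V$, we use

$$\Gamma_\varphi=2\varphi R_c-(\mathbf I-\mathbf K)(\varphi^2),\qquad\Gamma_{\varphi^2}\le4\kappa_T^2\,\Gamma_\varphi .$$

A second application of Lemma 4, now to $\varphi^2$, gives $\mathcal V\lesssim\kappa_T+\varepsilon_0\kappa_T\sqrt{\mathcal V+1}$. Hence $\mathcal V\lesssim\kappa_T+\varepsilon_0^2\kappa_T^2$.

When $\varepsilon_0^2\kappa_T\le1$, it follows that $|\hat\pi'R_c|\lesssim\varepsilon_0\sqrt{\kappa_T}$. Otherwise the same inequality is trivial. Finally,

$$\varepsilon_0\sqrt{\kappa_T}\lesssim\varepsilon_0+\varepsilon_0hL\sqrt\kappa\lesssim\varepsilon_0+d^3L^3\sqrt{\kappa/\sigma}/m .\qquad∎$$

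The constant $C_B$ is exponential in $B$. Under the usual conditions for variable selection, one can remove both this constant and the polynomial dependence on the number of features.

*Corollary 6:* Suppose that $\vartheta_*$ has support $\mathscr I$ of size $d_0\ge1$, and that its nonzero entries have magnitude at least a known $\beta_0\in(0,1]$. Suppose also that, for some $\sigma_0>0$,

$$\mathbf v'\mathbf F\mathbf v\ge\sigma_0\|\mathbf v_{\mathscr I}\|^2\quad\text{whenever }\|\mathbf v_{\mathscr I^c}\|_1\le3\|\mathbf v_{\mathscr I}\|_1 .$$

There is an absolute constant $C$ such that, for $m\ge Cd_0^2L/(\sigma_0\beta_0)^2$, a polynomial-time algorithm achieves

$$\mathrm{Reg}(\hat p)\le Cd_0^3L^3\big(m^{-1/2}+\sqrt{\kappa/\sigma_0}/m\big)$$

with probability at least $1-\delta$.

*Proof:* The selection step is standard; see [18]. Using half of the data, minimize $\mathcal L+\lambda_1\|\cdot\|_1$, where $\lambda_1$ is a large multiple of $\sqrt{L/m}$. By Hoeffding's inequality, with probability at least $1-\delta/2$, we have $\|\nabla\mathcal L(\vartheta_*)\|_\infty\le\lambda_1/2$, and $\nabla^2\mathcal L(\vartheta_*)$ is entrywise within $\lambda_1$ of $\mathbf F$.

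Suppose the minimizer is at $\ell_1$-distance at least $\beta_0/2$ from $\vartheta_*$. By convexity, there is a $\mathbf v$ with $\|\mathbf v\|_1=\beta_0/2$ such that the objective at $\vartheta_*+\mathbf v$ is no larger than at $\vartheta_*$. Then (3) gives

$$0\le\mathrm e^{-1}\mathbf v'\nabla^2\mathcal L(\vartheta_*)\mathbf v\le\lambda_1\big(3\|\mathbf v_{\mathscr I}\|_1-\|\mathbf v_{\mathscr I^c}\|_1\big).$$

Thus $\mathbf v$ lies in the stated cone, and $(\sigma_0/(16d_0)-\lambda_1)\beta_0/2\le3\mathrm e\lambda_1$. This contradicts the assumption on $m$.

Thresholding at $\beta_0/2$ therefore recovers $\mathscr I$ and gives a reference point with $B=1$. Apply Theorem 5 to these $d_0$ coordinates and the remaining data, with $\delta/2$ in place of $\delta$. ∎

We turn to the lower bound. Such a bound must be computational. Given a bound on $\kappa$, a parameter grid of $\ell_1$-mesh $1/(\kappa m)$ contains a model with regret $O(1/m)$, by the perturbation inequality in [2]. Standard selection [7] among its $O(\kappa m)^d$ points gives regret $O(\sqrt{d\log(\kappa m)/m})$, in exponential time.

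*Assumption 1 (Learning parity with noise [19]):* Let $\mathbf k\in\{\pm1\}^d$ and $\mathscr I_1,\dots,\mathscr I_U\subseteq\{1,\dots,d\}$ be uniform and independent, with $U$ polynomial in $d$. Put $\chi_u=\prod_{j\in\mathscr I_u}k_j$. Obtain labels $\tilde\chi_u$ by flipping each $\chi_u$ independently with probability $1/4$. Given the sets, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing these labels from independent uniform signs.

*Theorem 7:* Under Assumption 1, there are absolute constants $c,C>0$ with the following property. Let $m$, $\kappa_0\ge m$ and $\alpha\in[1/m,1]$ be efficiently computable functions of $d$, with $m$ and $\kappa_0$ polynomially bounded. For every polynomial-time learner and all large $d$, there is an MDP of the form (1) such that:

1. it has two actions, $\mathrm{poly}(d)$ states, known dynamics, and $\theta_*\in\mathbb R^d$ with $\|\theta_*\|_1\le1$;
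2. $\kappa\le Cd^4\kappa_0$ and $\sigma\ge c\alpha/d$;
3. given $m$ samples, with probability at least $0.9$ the learner has
$$\mathrm{Reg}(\hat p)\ge c\min\big\{1,\sqrt{\kappa_0/\alpha}/m\big\}.$$

*Proof:* The chain will compute a parity by rotating a register whose distribution is almost uniform, so that the samples reveal almost nothing about the computation. This masking is in the spirit of Kilian's randomization [20]. A counter then amplifies the small remaining bias.

*Construction.* Put $m_0=\alpha m\ge1$ and

$$U=dm^2,\qquad\nu=\frac1{100\sqrt{m_0}},\qquad Z=\Big\lceil\sqrt{\min\{\kappa_0/m,m_0\}}\Big\rceil,$$

$$t_0=2\lceil10^6d^3m_0\rceil,\qquad t_c=\lceil dt_0/\alpha\rceil,\qquad n_0=\lceil2\pi\sqrt{dt_0}\rceil,\qquad\omega=2\pi/n_0 .$$

A state contains an index $u\in\{1,\dots,U\}$, a counter $z\in\{-Z,\dots,Z\}$, and a clock that cycles through $t_c$ ticks. The last $dt_0$ ticks of each cycle are *active*, and form $d$ stages of $t_0$ ticks. At active ticks the state also contains a register $r\in\mathbb Z_{n_0}$. On entry to the first active tick, $r$ is drawn afresh with probabilities $(1+\nu\cos\omega r)/n_0$.

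The actions are $0$ and $1$. In stage $j$, the $j$th policy feature equals $a$ and the others vanish. At inactive ticks all policy features vanish.

At an active tick, $r$ moves by $\varsigma(2a-1)$ with probability $3/4$, and by the opposite step otherwise. Here $\varsigma=-1$ in the second half of each stage $j\notin\mathscr I_u$, and $\varsigma=1$ at all other active ticks.

The last transition of a cycle also updates the counter. After $r$ has moved, $z$ increases by one with probability

$$\tfrac12+\tfrac14\cos\big(\omega r-\pi|\mathscr I_u|/2\big),$$

and otherwise decreases by one. Steps out of range are suppressed. If the new value of $z$ is $0$, the index $u$ is redrawn uniformly.

The possible successors of a state do not depend on the action, and the graph is strongly connected. Every positive transition probability is at least $1/\mathrm{poly}(d)$. The dynamics thus have the form (1), with the single feature $\psi=1+(\ln\mathbf P)/\xi$ and a known coefficient $\xi=O(\log d)$. None of the tables depends on $\mathbf k$.

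Define

$$b=\frac{\tan(\pi/(2t_0))}{\tan\omega}\le4\sqrt{d/t_0}\le\frac\nu{3d},\qquad(\theta_*)_j=2k_j\,\mathrm{artanh}(2b).$$

Then $\|\theta_*\|_1\le1$. The Fisher information is diagonal, with entries $(t_0/t_c)(1-4b^2)/4\ge\alpha/(10d)$.

*Stationary distribution.* A register step in stage $j$ is $\pm1$ with mean $\varsigma k_jb$. It multiplies $\mathbb E\,\mathrm e^{i\omega r}$ by

$$\cos\omega+i\varsigma k_jb\sin\omega=\varrho\exp\{i\varsigma k_j\pi/(2t_0)\},$$

where $\varrho\in[\cos\omega,1]$ does not depend on $\varsigma$ or $\mathbf k$. Since $dt_0\omega^2\le1$, we have $\varrho^{dt_0}\ge1/2$.

A stage $j\in\mathscr I_u$ contributes the phase factor $ik_j$. In every other stage the phases of the two halves cancel. Starting from $\nu/2$, the expectation therefore ends at $(\nu/2)\varrho^{dt_0}i^{|\mathscr I_u|}\chi_u$. The counter attempts an upward step with probability $(1+\nu_1\chi_u)/2$, where $\nu_1=\nu\varrho^{dt_0}/4\in[\nu/8,\nu/4]$.

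Let $\beta=\ln\frac{1+\nu_1}{1-\nu_1}$, so that $\beta Z\le1/50$. The counter update preserves the weights $\exp(\beta\chi_uz)$ by detailed balance. Redrawing $u$ also preserves them, because they all equal $1$ at $z=0$. In stationarity, therefore, the clock is uniform and independent of $(u,z)$, the index $u$ is uniform, and

$$\Pr(z\mid u)=q(z)\big(1+\chi_u\tanh\beta z\big),\qquad q(z)\propto\cosh\beta z. \tag{16}$$

Given $u$ and the clock, the register is independent of $z$. Its law is a convolution of its initial law with another distribution, so its probabilities lie between $(1-\nu)/n_0$ and $(1+\nu)/n_0$.

*Condition number.* The chain regenerates whenever $u$ is redrawn. The counter is a birth-death chain whose stationary weights are within a constant factor of each other, and whose step probabilities exceed $1/4$. It reaches $0$ in $O(Z^2)$ cycles on average. The expected time to regeneration from any state is thus at most $\bar t=O(t_cZ^2)=O(d^4\kappa_0)$.

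For $|R|\le1$, optional stopping shows that $(\mathbf A_*^\#R)(x)$ is within $2\bar t$ of its mean at regeneration. Hence $\kappa\le2\bar t$.

*Reduction.* Call a sample *ideal* if the clock and $(u,z)$ have their stationary law, the register and the action are independent and uniform, and the successor follows the known dynamics. At most a fraction $\alpha$ of the ticks are active. The KL divergence of a true sample from an ideal one is therefore at most $\alpha(\nu^2+4b^2)\le2\cdot10^{-4}/m$. By Pinsker's inequality, the laws of $m$ true and $m$ ideal samples are within $0.01$ in total variation.

Given an instance of Assumption 1, build the tables and draw $m$ uniform indices. They are distinct with probability at least $1-1/d$. For each drawn index $u$, sample $z$ from $q(z)(1+2\tilde\chi_u\tanh\beta z)$, and complete the transition as for an ideal sample. For noisy parities, $\mathbb E\tilde\chi_u=\chi_u/2$. By (16), the resulting data are within $0.01+1/d$ of true samples in total variation.

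Run the learner on these data, within its polynomial time bound, and compute $\hat\pi$. Let $\hat\chi_u$ be the sign of $\mathbb E_{\hat\pi}[\mathbf 1\{\text{index}=u\}\,\mathrm{sgn}\,z]$. Under $\pi_*$, this expectation equals $\chi_u\epsilon/U$, where

$$\epsilon=\sum_zq(z)|\tanh\beta z|\ge c_1\nu Z\ge c_2\min\big\{1,\sqrt{\kappa_0/\alpha}/m\big\}$$

for absolute constants $c_1,c_2>0$. Each wrong sign contributes at least $\epsilon/U$ to $\|\hat\pi-\pi_*\|_1$. If $\mathrm{Reg}(\hat p)\le\epsilon/10$, at least $90\%$ of the signs are correct.

Accept if the average of $\hat\chi_u\tilde\chi_u$ over the unused indices is at least $1/5$. The noise in those labels is independent of the learner's output. For noisy parities and a successful learner, the conditional mean of this average is at least $0.4-o(1)$. For uniform labels it is $0$. In both cases the average concentrates, by Hoeffding's inequality.

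Assumption 1 now implies that the learner succeeds with probability at most $0.01+o(1)$, averaged over the sets and $\mathbf k$. Some choice of them gives the required MDP. All numbers used can be computed to $d$ bits in polynomial time. Since $m$, $\kappa$ and the number of states are polynomial in $d$, rounding changes the probabilities above by $o(1)$. ∎

The losses in $d$ have fixed degree, while $m$ may be an arbitrarily high power of $d$. For $\kappa_0\ge m$, Theorems 5 and 7 therefore match to within an arbitrarily small power of $m$. Taking $\alpha=1$ shows that $\sqrt\kappa/m$ is unavoidable for well-conditioned features. The other term, $m^{-1/2}$, is already needed to estimate the bias of a coin. Taking $\alpha=1/m$ and $\kappa_0=m$ shows that, without a condition on $\sigma$, the sample size must be essentially linear in $\kappa$.

## V. A Disease Progression Example

### A. Background Settings

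Let the state be a severity level in $\{0,\dots,Z\}$. The physician treats with probability $\mathrm e^\theta/(1+\mathrm e^\theta)$. Under treatment, severity falls by one with probability $3/4$ and otherwise rises by one. Without treatment, these probabilities are reversed. Moves off the scale are suppressed, and the dynamics are known. For $|\theta|\le1/Z$, the condition number is of order $Z^2$, and $\sigma\ge1/6$.

### B. Learning Performance

In this example, logistic regression sees the records only through the actions. This remains true with regularization and validation as in [1].

*Proposition 8:* There is an absolute constant $c>0$ such that every learner using only the actions has, for some $\theta_*\in[0,1/Z]$, regret at least $c\min\{1,Z/\sqrt m\}$ with probability at least $3/8$.

*Proof:* Compare $\theta=0$ with $\theta_1=\min\{1/Z,1/\sqrt m\}$. The first stationary distribution is uniform. The second is proportional to $\exp(-\beta x)$, with $\beta$ of order $\theta_1$. Their $\ell_1$-distance is therefore of order $Z\theta_1$.

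The two laws of the actions have KL divergence $m\ln\cosh(\theta_1/2)\le1/8$, and hence total variation distance at most $1/4$. Every test between them errs with probability at least $3/8$ under one of the two parameters. Apply this to the test that picks the stationary distribution nearer to the learner's output. ∎

Regression thus needs order $Z^2/\varepsilon^2$ records to reach a small regret $\varepsilon$. Algorithm 1 needs at most order $1/\varepsilon^2+Z/\varepsilon$, up to logarithms. The reason is that a change of size $1/Z$ in $\theta$ barely affects the prescriptions but visibly tilts the distribution of severity. Here one could find the useful statistic, the mean severity, by inspection. Algorithm 1 finds such statistics for any model of the form (1).

## VI. Conclusion

For Boltzmann MDPs with well-conditioned features, about $\sqrt\kappa$ stationary records suffice to learn all long-run average rewards in polynomial time. For general features, $\min\{\kappa,\sqrt{\kappa/\sigma}\}$ records suffice. If learning parity with noise is hard, neither dependence can be improved by a polynomial factor.

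Several questions remain. We have not optimized the dependence on $d$, and our bounds on the regret need not match when $\sigma$ is small and $\kappa<m$. The sparse result assumes that the informative coefficients are large enough to detect. Finally, the algorithm works with explicit state tables and returns a model outside the Boltzmann family. We do not know whether a model inside that family can attain the same rate in polynomial time.
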